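# THE COMPLEXITY OF WELL-POSED AFFINE VARIATIONAL INEQUALITY PROBLEMS AND THE NEAR OPTIMALITY OF THE D-GAP GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider affine variational inequality problems over closed convex sets whose solution is unique for every constant term and is a Lipschitz function of that term. Monotonicity is not assumed. Let $\kappa$ be the product of this Lipschitz constant and the norm of the matrix. For large $\kappa$ and small $\epsilon$, we prove that every randomized method that accesses the set through projections needs, in the worst case, $\Omega(\kappa^2\log(1/\epsilon)/\log^3\kappa)$ projections to reduce the distance to the solution by the factor $\epsilon$. This holds even if the method knows the matrix and receives all derivatives of the projection. The hard sets are not polyhedral, and their dimension is polynomial in $\kappa$ and $1/\epsilon$. The gradient method for the D-gap function needs $O(\kappa^2\log(\kappa/\epsilon))$ projections in any dimension, so it is optimal up to logarithmic factors.

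**Key words:** Variational inequality problem, D-gap function, strong regularity, P-matrix, oracle complexity, lower bound.

## 1 Introduction

Let $X\subseteq\Re^n$ be nonempty, closed and convex, let $M$ be an $n\times n$ matrix, and let $q\in\Re^n$. The affine variational inequality problem (affine VIP) asks for a point $x^*\in X$ with

$$\langle Mx^*-q,\;y-x^*\rangle\ge0,\quad\forall\,y\in X. \tag{1}$$

One such problem has to be solved in each iteration of the Josephy-Newton method [4] for a nonlinear VIP.

Problem (1) can be turned into an unconstrained minimization problem. From Fukushima's regularized gap function [3]

$$f_\alpha(x)=\max_{y\in X}\Big\{\langle Mx-q,x-y\rangle-\frac\alpha2\|y-x\|^2\Big\}$$

one forms the *D-gap function* $g_{\alpha\beta}=f_\alpha-f_\beta$, $0<\alpha<\beta$, of Peng [12] and Yamashita, Taji and Fukushima [19]. It is nonnegative and differentiable, and its zeros are the solutions.

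Peng, Kanzow and Fukushima [14], building on [13], combine Josephy-Newton steps with gradient steps for $g_{\alpha\beta}$ on box constrained problems. They do not assume monotonicity. A basic tool of their analysis is [14, Lemma 2.2]: if $X$ is a box and $M$ is a P-matrix, the unique solution of (1) is a Lipschitz function of $q$. This property, a global form of Robinson's strong regularity [16], makes sense for every convex set, and it is our only hypothesis. We write $\kappa$ for the product of the Lipschitz constant and $\|M\|$.

In [14] the gradient steps are a safeguard, and the implementation tries to avoid them. We ask whether anything can be substantially better in the worst case, even for a single linearized problem. There is reason to expect so. Gradient steps lead to a count of order $\kappa^2$. For linear equations, conjugate gradients on the normal equations need only $O(\kappa\log(1/\epsilon))$ iterations. For strongly monotone VIPs the dependence on the condition number is also linear [9].

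Our main result, Theorem 3.6, shows that no such acceleration is possible for (1). Every randomized method needs

$$\Omega\big(\kappa^2\log(1/\epsilon)/\log^3\kappa\big)$$

projections onto $X$ on some problem of dimension polynomial in $\kappa$ and $1/\epsilon$. The method may know $M$ and $q$, perform any amount of linear algebra, and use derivatives of the projection. Thus nonsmooth Newton methods for the natural residual or the normal map are covered. To show that the bound is nearly sharp, we also prove that the D-gap gradient method needs $O(\kappa^2\log(\kappa/\epsilon))$ projections.

We know of no earlier lower bound for this class that is superlinear in $\kappa$. The bounds for convex-concave problems [11, 22] concern monotone mappings, where the linear rate is attainable. Yue, Fang and Lin [21] rule out acceleration for general functions that satisfy Polyak's inequality [15]. Their result does not apply here, since D-gap functions are a special family and a projection reveals more than a gradient. The bounds of Yudin and Gasnikov [20] concern Gauss-Newton-type methods for nonlinear equations, whereas our mapping is affine and known.

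We use the established technique of a hidden chain of coordinates that can be discovered only one at a time [8, 18, 1]. The usual tridiagonal chains are too short, because the inverse of a band matrix decays over $O(\kappa)$ positions [2]. The proof has two new ingredients. The first is a Hessenberg P-matrix that carries a signal through almost $\kappa^2$ positions, while the inverses of all its principal submatrices have norm $O(\kappa)$. The second is an encoding of this matrix in the curvature of a convex set that keeps (1) well posed for every $q$.

Section 2 fixes the problem class and the model of computation. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 discusses what remains open.

## 2 Preliminaries

Norms are Euclidean or spectral. We write $\Pi_X$ for the projection onto $X$, $N_X$ for the normal cone, and

$$\Gamma=\{(x,v)\mid x\in X,\ v\in N_X(x)\}.$$

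A point $x$ solves (1) if and only if $(x,q-Mx)\in\Gamma$. The map $u\mapsto(\Pi_Xu,\,u-\Pi_Xu)$ is a homeomorphism of $\Re^n$ onto $\Gamma$. Hence the solutions correspond to the preimages of $q$ under the *normal map* [17]

$$\Phi_M(u)=M\Pi_Xu+u-\Pi_Xu .$$

We call $M$ *$\mu$-regular on $X$* if (1) has exactly one solution $x(q)$ for every $q$ and

$$\|x(q)-x(q')\|\le\frac1\mu\|q-q'\|,\quad\forall\,q,q'\in\Re^n .$$

In this case all pairs $(x,v),(x',v')\in\Gamma$ satisfy

$$\|M(x-x')+v-v'\|\ge\mu\|x-x'\|. \tag{2}$$

For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of problems (1), of any dimension, in which $M\ne0$ is $(\|M\|/\kappa)$-regular on $X$. We refer to [7] for recent work on regularity over nonpolyhedral sets.

It is enough to verify (2) locally.

**Lemma 2.1** *If every point of $\Gamma$ has a neighborhood in $\Gamma$ on which (2) holds, then $M$ is $\mu$-regular on $X$.*

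**Proof** Locally we have

$$\|u-u'\|\le\Big(1+\frac{1+\|M\|}{\mu}\Big)\|\Phi_M(u)-\Phi_M(u')\|.$$

By invariance of domain, $\Phi_M$ is a local homeomorphism. Any continuous lift of a half-open line segment is Lipschitz continuous, and so has a limit at the open end. A local homeomorphism of $\Re^n$ with this continuation property is a homeomorphism onto $\Re^n$ [10, Section 5.3]. Thus $x(q)=\Pi_X\Phi_M^{-1}(q)$ is the unique solution. It is locally, hence globally, Lipschitz continuous with constant $1/\mu$. $\Box$

We also use the following mean value property, which follows by mollification. If the Jacobian of a Lipschitz map lies almost everywhere in a compact convex set $\mathcal H$, then the increment of the map between $z'$ and $z$ equals $H(z-z')$ for some $H\in\mathcal H$.

A *projection method* is given $M$, $q$ and a starting point $x^0\in X$. It learns about $X$ only through oracle calls. A call at $u\in\Re^n$ returns the germ of $\Pi_X$ at $u$, which determines $\Pi_Xu$ and every derivative or generalized Jacobian of $\Pi_X$ at $u$. The queries and the output $\hat x\in\Re^n$ may depend in any way on earlier answers and on random choices. The goal is

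$$\|\hat x-x^*\|\le\epsilon\|x^0-x^*\|. \tag{3}$$

## 3 A Lower Bound

Throughout this section, $c_i$, $C_i$, $C$ and the constants in $O(\cdot)$ are absolute.

We begin with a weighted directed graph. A *block of height* $0$ is a single node. A block of height $\ell\ge1$ consists, in this order, of an entry node, four blocks of height $\ell-1$ (its children), and an exit node. Its new arcs are:

- arcs of weight $1$ from the entry node to the first node of the first child, and from the last node of each of the first three children to the first node of the next child;
- an arc of weight $2$ from the last node of the fourth child to the exit node;
- an arc of weight $-1/2$ from the exit node back to the entry node.

The number $n_\ell$ of nodes satisfies $4^\ell\le n_\ell\le2\cdot4^\ell$.

Fix $\ell\ge1$ and $m\ge2$. Place $m$ blocks of height $\ell$ in a row, and join the last node of each to the first node of the next by an arc of weight $1/2$. Number the nodes $1,\dots,N$ in order, where $N=mn_\ell$. Let $B_{ij}$ be the weight of the arc from $j$ to $i$, and $0$ if there is none. The absolute row sums of $B$ are at most $2$ and its absolute column sums are at most $5/2$. Hence

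$$\|B\|^2\le5,\qquad B_{ij}=0\ \text{ for } i>j+1. \tag{4}$$

**Lemma 3.1** *Let $K=C_0(\ell+1)^{3/2}2^\ell$ with a sufficiently large $C_0\ge1$.*

*(a) For every diagonal matrix $D$ with entries in $[0,1]$, the matrix $I-BD$ is invertible and $\|(I-BD)^{-1}\|\le K$.*

*(b) The vector $r=(I-B)^{-1}e_1$ has entries in $(0,1]$, and $\|r\|\ge1$. Its restriction to the last of the $m$ blocks has norm at least $2^{-m}\|r\|$.*

**Proof** The matrix $I-BD$ has unit diagonal, nonnegative entries above it, a nonpositive subdiagonal, and zeros elsewhere. A permutation that contributes to its determinant is a product of cycles on intervals. A cycle of length $k$ has sign $(-1)^{k-1}$ and uses $k-1$ subdiagonal entries. So every term is nonnegative and $\det(I-BD)\ge1$.

By Cramer's rule, for fixed vectors $b,b'$ the number $\langle b',(I-BD)^{-1}b\rangle$ is a linear fractional function of each $D_{jj}$ with positive denominator. It is therefore monotone in $D_{jj}$, and it suffices to prove (a) for $D_{jj}\in\{0,1\}$.

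Consider one block of height $\ell\ge0$ in isolation. Write the solution of its equations $x=BDx+b$ as $x=Rb$, and let $u=Re_1$. Define its *output* to be $o=D_{jj}x_j$, where $j$ is its last node, and write $o=\langle w,b\rangle$. The first entry $w_1$ is the *gain* of the block. Call the block *intact* if $D_{jj}=1$ at all its nodes, and *broken* otherwise.

For $\ell\ge1$, let the superscript $i$ refer to the $i$th child, and let $s_i$ be the input at the first node of that child. The equations of the block read

$$
\begin{aligned}
&x_{\rm en}=b_{\rm en}-o/2, && s_1=D_{\rm en}x_{\rm en},\\
&x^i=R^ib^i+s_iu^i, && s_{i+1}=w^i_1s_i+\langle w^i,b^i\rangle\quad(1\le i\le4),\\
&x_{\rm ex}=b_{\rm ex}+2s_5, && o=D_{\rm ex}x_{\rm ex}.
\end{aligned} \tag{5}
$$

We draw three conclusions by induction on $\ell$. All three are clear for $\ell=0$.

*An intact block has gain $1$, the entries of $u$ and $w$ lie in $(0,1]$, and $\|u\|^2\le2\ell+1$.* Indeed, (5) gives

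$$o=b_{\rm en}+\tfrac12b_{\rm ex}+\sum_i\langle w^i,b^i\rangle .$$

For $b=e_1$ we get $x_{\rm ex}=1$ and $x_{\rm en}=s_1=\dots=s_5=1/2$. Hence $\|u\|^2=5/4+\|u^1\|^2$. In particular, an intact block has $\|w\|^2\le2\cdot4^\ell$.

*A broken block has gain $0$, and every block satisfies*

$$\|u\|^2\le3(\ell+1)^2,\qquad\|w\|^2\le\nu_\ell^2:=7(\ell+1)4^\ell. \tag{6}$$

Only broken blocks need to be considered. For $b=e_1$, (5) gives $o=0$, $x_{\rm en}=1$, $|x_{\rm ex}|\le2$ and $s_i\in\{0,1\}$. The children after the first broken child have $s_i=0$. Therefore

$$\|u\|^2\le5+3(2\ell-1)+3\ell^2\le3(\ell+1)^2 .$$

If $D_{\rm ex}=0$, then $w=0$. Otherwise $o=b_{\rm ex}+2\sum_{i\ge i_0}\langle w^i,b^i\rangle$, where $i_0$ is the last broken child, or $i_0=1$ if no child is broken. Thus

$$\|w\|^2\le1+4\big(\nu_{\ell-1}^2+3\cdot2\cdot4^{\ell-1}\big)\le\nu_\ell^2 .$$

*Every block satisfies $\|R\|=O((\ell+1)^{3/2}2^\ell)$.* By (5) and (6), the numbers $o$, $x_{\rm en}$, $s_i$ and $x_{\rm ex}$ are all $O(\nu_\ell\|b\|)$. Hence

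$$\|R\|\le\max_i\|R^i\|+O((\ell+1)\nu_\ell).$$

The sum of these increments over the heights is dominated by a constant multiple of its last term.

Now consider the row of $m$ blocks, and let the superscript $i$ refer to the $i$th of them. Their inputs satisfy $s_1=0$ and $|s_{i+1}|\le(|s_i|+\nu_\ell\|b^i\|)/2$. So $\sum_is_i^2\le\nu_\ell^2\|b\|^2$. Since $x^i=R^ib^i+s_iu^i$, part (a) follows.

For $D=I$ and $b=e_1$, the restriction of $r$ to the $i$th block is $2^{1-i}u$, where $u$ belongs to an intact block. Thus $1\le\|u\|^2\le\|r\|^2\le\frac43\|u\|^2$, and (b) follows. $\Box$

The point of the lemma is that $K$ is close to the square root of the length of a block, although the signal is only halved from one block to the next.

We now hide the nodes among $d$ coordinates. Let $\pi:\{1,\dots,N\}\to\{1,\dots,d\}$ be injective with $\pi(1)=1$. For $a\in\Re^N$, let $a_\pi\in\Re^d$ have the entry $a_j$ at position $\pi(j)$ and zeros elsewhere. Define the $d\times d$ matrix $B_\pi$ in the same way. Lemma 3.1(a) holds for $B_\pi$ as well.

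The variable of the problem is

$$x=(z,\omega,s),\qquad z=(\xi,\eta,\zeta),\qquad\xi,\eta,\zeta,\omega\in\Re^d,\quad s\in\Re,$$

so $n=4d+1$. For $\delta\in(0,1]$, put $\gamma=1/32$ and $\sigma=4(1+\delta)/\gamma$, and define

$$M_0(z,\omega)=(\xi-\sigma\zeta,\ \ \omega,\ \ \zeta+\omega,\ \ \delta\omega-\eta),\qquad Mx=(M_0(z,\omega),\,s). \tag{7}$$

This matrix does not depend on $\pi$, and $1\le\|M\|\le257$.

Let $\mathcal G$ be the set of matrices

$$G=\begin{pmatrix}P&SB_\pi^T&0\\B_\pi S&B_\pi QB_\pi^T&0\\0&0&0\end{pmatrix},$$

where $P,S,Q$ are diagonal and

$$S_{ii}\ge0,\qquad S_{ii}+|P_{ii}|\le1,\qquad|Q_{ii}|\le2. \tag{8}$$

The set $\mathcal G$ is convex and contains $0$. By (4), $\|G\|\le15$ on $\mathcal G$.

Normal vectors can have any length, so the next estimate must hold uniformly in a multiplier $\lambda\ge0$. The matrix (7) is designed for this purpose. It passes the effect of $B_\pi$ to the variable $\xi$ with the factor $4\lambda/(1+\lambda)^2$, which never exceeds $1$.

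**Lemma 3.2** *There are constants $c_0,c_1\in(0,1]$ and $C_1\ge1$ such that the following holds for $\delta=c_0/K$. Let $H$ be either*

*(i) a nonnegative diagonal $3d\times3d$ matrix, or*

*(ii) $\lambda(I+\gamma G+\gamma E)$, where $\lambda\ge0$, $G\in\mathcal G$ and $\|E\|\le c_1/K$.*

*Then $M_0(z,\omega)+(Hz,0)=b$ implies $\|(z,\omega)\|\le C_1K\|b\|$.*

**Proof** Write $b=(b_1,b_2,b_3,b_4)$ and $\beta=\|b\|$.

In case (i), let $H_2$ be the part of $H$ that acts on $\eta$. The second and fourth equations give $(I+\delta H_2)\omega=b_2+H_2b_4$, so $\|\omega\|\le2\beta/\delta$. The fourth, third and first equations then bound $\eta$, $\zeta$ and $\xi$ by $O(\beta/\delta)$.

In case (ii), suppose first that $E=0$. The equations are

$$(1+\lambda)\xi+\lambda\gamma(P\xi+SB_\pi^T\eta)-\sigma\zeta=b_1, \tag{9}$$

$$\omega+\lambda\eta+\lambda\gamma(B_\pi S\xi+B_\pi QB_\pi^T\eta)=b_2, \tag{10}$$

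$$(1+\lambda)\zeta+\omega=b_3, \tag{11}$$

$$\delta\omega-\eta=b_4. \tag{12}$$

Put $A=\|(\xi,\eta)\|$. Since $\|\gamma G\|\le1/2$, equations (10) and (11) give

$$\|\omega\|\le\beta+2\lambda A,\qquad\|\zeta\|\le2\beta+2A. \tag{13}$$

*Let $\lambda\ge2048$.* Then $\lambda\ge8\sigma$. Take the inner products of (9) with $\xi$ and of (10) with $\eta$, and add them. By (12), $\langle\omega,\eta\rangle\ge-\beta\|\omega\|$. Using (13), we obtain

$$\tfrac\lambda2A^2\le\beta A+\sigma A(2\beta+2A)+\beta(\beta+2\lambda A).$$

Hence $A^2\le12\beta A+4\beta^2$, so $A\le13\beta$. Now (13) bounds $\zeta$ by $O(\beta)$, and (12) bounds $\omega$ by $O(\beta/\delta)$.

*Let $\lambda<2048$.* Put $\gamma'=\gamma\lambda/(1+\lambda)$. From (12) and (13), $\eta=O(\delta A+\beta)$. Then (10) and (11) give

$$\zeta=\gamma'B_\pi S\xi+O(\delta A+\beta).$$

Insert this in (9), divide by $1+\lambda$, and use $\sigma\gamma=4+4\delta$. The result is

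$$(I+\gamma'P)\xi-\frac{4\lambda}{(1+\lambda)^2}B_\pi S\xi=O(\delta A+\beta).$$

The left-hand side equals $(I-B_\pi D)(I+\gamma'P)\xi$, where

$$D=\frac{4\lambda}{(1+\lambda)^2}\,S(I+\gamma'P)^{-1}.$$

By (8), the entries of this diagonal matrix lie in $[0,1]$. Lemma 3.1(a) therefore gives $A\le CK(\delta A+\beta)$, with $C$ independent of $\delta$. Choosing $c_0\le1/(2C)$, we get $A=O(K\beta)$. By (13), the same bound holds for $\omega$ and $\zeta$.

Thus $\|(z,\omega)\|\le C'K\beta$ in case (i) and in case (ii) with $E=0$, for an absolute constant $C'$.

For general $E$ we have $\|\gamma G+\gamma E\|\le1/2$. Hence

$$\lambda\|z\|\le2\|Hz\|\le2\big(\beta+257\|(z,\omega)\|\big).$$

Moving $\lambda\gamma Ez$ to the right-hand side and applying the bound just proved gives

$$\|(z,\omega)\|\le C'K\beta+2\gamma C'c_1\big(\beta+257\|(z,\omega)\|\big).$$

For small $c_1$ the last term can be absorbed, which proves the lemma. $\Box$

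From now on $\delta=c_0/K$. We fix the remaining parameters in the following order:

$$\mu=\frac1{10C_1K},\quad\rho=C_2KN,\quad\theta=\frac{\mu\,2^{-m}}{8\sqrt N},\quad J=\Big\lfloor\frac{4\rho^2}{\theta^2}\Big\rfloor+1,\quad d=N+10N^2J. \tag{14}$$

The constant $C_2\ge3$ is chosen in Lemma 3.3.

The set $X$ is built from a function of two real variables. Let $\Diamond=\{(a,p)\mid|a-1|+|p|<1\}$ and

$$\Psi(a,p)=\int_{-\infty}^a\int_0^p\mathbf 1_\Diamond(a',p')\,dp'\,da' .$$

Then $|\Psi|\le1$, and $\Psi(a,p)=0$ for $a\le0$. Its partial derivatives are

$$\Psi_a=\operatorname{sign}(p)\min\{|p|,(1-|a-1|)_+\},\qquad\Psi_p=\big(\min\{a,2-|p|\}-|p|\big)_+ .$$

They are bounded and Lipschitz continuous. Almost everywhere,

$$\Psi_{ap}\in\{0,1\},\qquad\Psi_{ap}+|\Psi_{aa}|\le1,\qquad|\Psi_{pp}|\le2. \tag{15}$$

Moreover,

$$\Psi(a,0)=0,\qquad\nabla\Psi(a,0)=(0,a)\qquad\text{for }0\le a\le2. \tag{16}$$

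Put $p^\circ=-\frac{\gamma\delta}{1+\delta}B^TBr\in\Re^N$. For $1\le k\le N$, define

$$\psi_k(z)=\sum_{j=1}^k\Psi\Big(\xi_{\pi(j)}-\theta,\ \sum_{i=1}^NB_{ij}\eta_{\pi(i)}-p_j^\circ\Big).$$

Let $\chi(z)=\chi_0(\|z\|/\rho)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $h$ be the convex function on $\Re$ with $h(0)=0$ whose derivative is the projection onto $[-4\rho,4\rho]$. Set

$$\varphi_k(z)=\sum_{i=1}^{3d}h(z_i)+\gamma\chi(z)\psi_k(z).$$

We have $|\psi_k|\le N$ and $\|\nabla\psi_k\|=O(\sqrt N)$. Hence $\|\nabla\varphi_k\|\le\Lambda$ for some $\Lambda$ that does not depend on $\pi$ or $k$. Finally, let $\tau=1/(2C_1K\Lambda)$ and

$$X_k=\{(z,\omega,s)\mid s\ge\tau\varphi_k(z)\},\qquad X=X_N .$$

Since $\varphi_k(0)=0$, all these sets contain the origin.

**Lemma 3.3** *If $C_2$ is sufficiently large, then the sets $X_k$ are closed and convex, and $M$ is $\mu$-regular on $X$.*

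**Proof** Let $\|z-z'\|<\rho$. We claim that

$$\nabla\varphi_k(z)-\nabla\varphi_k(z')=H(z-z') \tag{17}$$

for a matrix $H$ of type (i), or of type (ii) with $\lambda=1$, as in Lemma 3.2.

If $\|z\|>3\rho$, then $\chi$ vanishes near both points, and we obtain type (i).

Otherwise, all coordinates of both points lie in the range where $h$ is quadratic. Apply the mean value property to $\nabla\Psi$ in each summand of $\psi_k$. By (15), the increment of $\nabla\psi_k$ equals $G'(z-z')$ with $G'\in\mathcal G$. The increment of $\nabla(\chi\psi_k)$ is

$$\chi(z)G'(z-z')+(\chi(z)-\chi(z'))\nabla\psi_k(z')+\big[(\psi_k\nabla\chi)(z)-(\psi_k\nabla\chi)(z')\big].$$

Here $\chi(z)G'\in\mathcal G$. The other terms have norm $O(N/\rho)\|z-z'\|$, so they can be written as $E(z-z')$ with $\|E\|\le c_1/K$ when $C_2$ is large. This proves (17).

Both types of $H$ have a nonnegative quadratic form. So $\nabla\varphi_k$ is locally monotone, $\varphi_k$ is convex, and $X_k$ is closed and convex.

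Write $\varphi=\varphi_N$. The normal vectors to $X$ at $x$ are

$$v=t\,(\tau\nabla\varphi(z),\,0,\,-1),\qquad t\ge0,\quad t\,(s-\tau\varphi(z))=0 .$$

Take two points $(x,v),(x',v')$ of $\Gamma$ with $\|z-z'\|<\rho$, and denote differences by $\Delta$. Put

$$\beta=\|M\Delta x+\Delta v\|,\qquad a=\|(\Delta z,\Delta\omega)\|.$$

The last component of $M\Delta x+\Delta v$ gives $|\Delta s-\Delta t|\le\beta$. By complementarity, $\Delta t\cdot\Delta(s-\tau\varphi)\le0$. Hence

$$|\Delta t|\le|\Delta(s-\tau\varphi)-\Delta t|\le\beta+\tau\Lambda a .$$

By (17), the other components of $M\Delta x+\Delta v$ are

$$M_0(\Delta z,\Delta\omega)+(\tau tH\Delta z,\,0)+(\tau\Delta t\,\nabla\varphi(z'),\,0).$$

Lemma 3.2 applies to the matrix $\tau tH$ and gives

$$a\le C_1K\big(\beta+\tau\Lambda(\beta+\tau\Lambda a)\big).$$

Since $\tau\Lambda=1/(2C_1K)$, we get $a\le4C_1K\beta$. Also $|\Delta s|\le2\beta+a$. Thus $\|\Delta x\|\le10C_1K\beta=\beta/\mu$, and Lemma 2.1 applies. $\Box$

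Next we choose the constant term and locate the solution. Let $\mathbf 1\in\Re^N$ be the vector of ones, and define $x^\circ=(z^\circ,\omega^\circ,s^\circ)$ by

$$\xi^\circ=(r+\theta\mathbf 1)_\pi,\quad\omega^\circ=-\frac{\gamma}{1+\delta}(Br)_\pi,\quad\eta^\circ=\delta\omega^\circ,\quad\zeta^\circ=-\frac12\omega^\circ,\quad s^\circ=\frac\tau2\|z^\circ\|^2 .$$

The number $s^\circ$ does not depend on $\pi$. Neither, therefore, does

$$q=(2e_1,\,0,\,0,\,0,\,s^\circ-1/\tau).$$

**Lemma 3.4** *The solution $x^*$ of (1) satisfies $\|x^*-x^\circ\|\le2^{-m-2}$ and $\|x^*\|\le2\|r\|$. Moreover, $\|z^\circ\|<\rho$.*

**Proof** By (4) and (14),

$$\|(z^\circ,\omega^\circ)\|\le1.01\|r\|+\theta\sqrt N\le1.05\|r\|<\rho .$$

So $\chi=1$ and $h$ is quadratic near $z^\circ$. At $z^\circ$, the $j$th summand of $\psi_N$ has the argument $(r_j,0)$. By (16) and Lemma 3.1(b),

$$s^\circ=\tau\varphi(z^\circ),\qquad\nabla\varphi(z^\circ)=(\xi^\circ,\ \eta^\circ+\gamma(Br)_\pi,\ \zeta^\circ).$$

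Hence $v^\circ=(\nabla\varphi(z^\circ),0,-1/\tau)\in N_X(x^\circ)$. Using $\sigma\zeta^\circ=2(Br)_\pi$ and $r-Br=e_1$, we find

$$Mx^\circ+v^\circ=q+(2\theta\mathbf 1_\pi,0,0,0,0).$$

Lemma 3.3 gives $\|x^*-x^\circ\|\le2\theta\sqrt N/\mu=2^{-m-2}$.

Finally, $s^\circ\le\tau\Lambda\|z^\circ\|\le\|z^\circ\|/2$ and $\|r\|\ge1$. These give $\|x^*\|\le2\|r\|$. $\Box$

It remains to bound what a method can learn. For $u\in\Re^n$, let $I_k(u)$ be the set of positions of the $J$ largest entries of the $\xi$-part of $u$, among the positions other than $\pi(1),\dots,\pi(k)$. Ties are broken by position. We call $u$ *$k$-blind* if $\pi(j)\notin I_k(u)$ for all $j>k$.

**Lemma 3.5** *If $u$ is $k$-blind, then $\Pi_X$ and $\Pi_{X_k}$ coincide in a neighborhood of $u$.*

**Proof** Let $\bar x=\Pi_{X_k}u$. We first show that $X$ and $X_k$ coincide near $\bar x$. This is clear if $\|\bar z\|>2\rho$, so assume $\|\bar z\|\le2\rho$.

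The set $X_k$ is invariant under exchanging two $\xi$-coordinates at positions other than $\pi(1),\dots,\pi(k)$. Since the projection is unique, it preserves the weak order of these coordinates. Indeed, if two of them were out of order in $\bar x$, exchanging them would give a different point of $X_k$ that is at least as close to $u$.

Suppose $\bar\xi_{\pi(j)}\ge\theta$ for some $j>k$. As $\pi(j)\notin I_k(u)$, we then have $\bar\xi_i\ge\theta$ for all $i\in I_k(u)$. This gives $\|\bar z\|^2\ge J\theta^2>4\rho^2$, a contradiction. Hence $\bar\xi_{\pi(j)}<\theta$ for all $j>k$, and the summands of $\psi_N-\psi_k$ vanish near $\bar z$. So $X$ and $X_k$ coincide near $\bar x$.

For $u'$ near $u$, the point $\Pi_{X_k}u'$ is near $\bar x$. It is therefore a local minimizer of the distance from $u'$ over $X$. By convexity it equals $\Pi_Xu'$. $\Box$

We can now prove the main result.

**Theorem 3.6** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$ and $\epsilon\in(0,1/16]$, there are a dimension $n\le(\kappa/\epsilon)^{O(1)}$, a matrix $M$, a vector $q$ and a finite family of closed convex sets $X\subseteq\Re^n$ containing $x^0=0$ such that:*

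*(a) each of the resulting problems (1) belongs to $\mathcal P(\kappa)$;*

*(b) every randomized projection method that makes at most*

$$c\,\frac{\kappa^2}{\log^3\kappa}\,\log\frac1\epsilon$$

*oracle calls achieves (3) with probability at most $1/10$ on at least one of these problems.*

**Proof** Take the largest $\ell$ with $2570\,C_1K\le\kappa$. For $\kappa_0$ large we have $\ell\ge1$ and $4^\ell\ge c_2\kappa^2/\log^3\kappa$. Take $m=\lfloor\log_2(1/\epsilon)\rfloor-2\ge2$, and let the family consist of the sets $X$ for all $\pi$. The bound on $n$ follows from (14), and (a) follows from Lemma 3.3.

Since $m-1\ge\frac15\log_2(1/\epsilon)$, it suffices to treat methods that make exactly $T$ calls, where $T<(m-1)n_\ell$. Choose $\pi$ uniformly at random, and fix the random choices of the method.

Consider a modified run in which the $k$th call is answered with the germ of $\Pi_{X_k}$. Let $u^1,\dots,u^T$ be its queries and $u^{T+1}$ its output. By (4), the set $X_k$ depends only on $\pi(1),\dots,\pi(k+1)$. The data $M$ and $q$ do not depend on $\pi$. Hence $u^k$ and $I_k(u^k)$ depend only on $\pi(1),\dots,\pi(k)$.

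Given these values, each $\pi(j)$ with $j>k$ is uniformly distributed over the other $d-k$ positions. So $u^k$ fails to be $k$-blind with probability at most $NJ/(d-N)$. With probability at least

$$1-\frac{N^2J}{d-N}=\frac9{10},$$

the point $u^k$ is $k$-blind for every $k\le T+1$. On this event, Lemma 3.5 and induction show that the modified run is the true run. In particular, $\hat x=u^{T+1}$.

We claim that on this event

$$\|\hat x-x^\circ\|\ge2^{-m}\|r\|.$$

If $\|\hat z\|>2\rho$, this follows from $\|z^\circ\|<\rho$ and $\|r\|\le\sqrt N\le\rho$. Otherwise $\hat\xi_{\pi(j)}<\theta$ for all $j>T+1$, since else the $J$ entries of $\hat\xi$ in $I_{T+1}(\hat x)$ would all be at least $\theta$. These indices $j$ include the whole last block, and $\xi^\circ_{\pi(j)}=r_j+\theta$. The claim follows from Lemma 3.1(b).

By Lemma 3.4 and $\|r\|\ge1$,

$$\|\hat x-x^*\|\ge\tfrac34\,2^{-m}\|r\|>2^{-m-2}\|x^*\|\ge\epsilon\|x^0-x^*\|.$$

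So (3) fails with probability at least $9/10$ over $\pi$, for every value of the random choices of the method. Averaging over these choices proves (b). $\Box$

## 4 A Gradient Method

We now show that Theorem 3.6 is nearly sharp. The argument is of a familiar type: we establish Polyak's inequality [15] for the D-gap function. Kanzow and Fukushima [5] exclude spurious stationary points for P-matrices on boxes. Li, Meng and Yang [6] derive such an inequality from the estimate (20) below, which they obtain from a restricted form of strong monotonicity. We obtain (20) from regularity.

After dividing $M$ and $q$ by $\|M\|$, we may assume $\|M\|=1$. Let $g=f_1-f_2$ and $\hat g=\sqrt{2g}$. For $j=1,2$, put

$$y_j=\Pi_X\big(x-(Mx-q)/j\big),\qquad v_j=j(x-y_j)-(Mx-q).$$

Then $(y_j,v_j)\in\Gamma$. The gradient formula and the bounds for the D-gap function in [19] take the form

$$\nabla g(x)=M^T(y_2-y_1)+v_2-v_1,\qquad\|x-y_2\|\le\hat g(x)\le\|x-y_1\|. \tag{18}$$

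Since $\Pi_X$ and $I-\Pi_X$ are nonexpansive, $\nabla g$ is Lipschitz continuous with constant $9$. For the same reason, if $\bar x$ solves (1) with $\bar q$ in place of $q$, then

$$\hat g(x)\le3\|x-\bar x\|+\|q-\bar q\|. \tag{19}$$

**Algorithm.**
Step 0: Take the starting point $x^0$ and set $k:=0$.
Step 1: Compute $y_1,y_2,v_1,v_2$ at $x^k$.
Step 2: Set $x^{k+1}:=x^k-\frac19\nabla g(x^k)$ and $k:=k+1$. Return to Step 1.

Each iteration uses two projections, one product with $M$ and one with $M^T$.

**Lemma 4.1** *Let $\|M\|=1$, and suppose that $M^T$ is $\mu$-regular on $X$ with $\mu\le1$. Then the iterates converge to a solution $x^\infty$ of (1), and*

$$\hat g(x^k)\le(1-\mu^2/144)^{k/2}\,\hat g(x^0),\qquad\|x^k-x^\infty\|\le\frac8\mu\,\hat g(x^k).$$

**Proof** By (18) and by (2) for $M^T$,

$$\|\nabla g(x)\|\ge\mu\|y_2-y_1\|. \tag{20}$$

The definitions give $x-y_1=\nabla g(x)+(2I-M^T)(y_2-y_1)$. Hence $\hat g(x)\le4\|\nabla g(x)\|/\mu$. The Lipschitz continuity of $\nabla g$ yields

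$$g(x^k)-g(x^{k+1})\ge\frac1{18}\|\nabla g(x^k)\|^2\ge\frac{\mu^2}{144}\,g(x^k),$$

which is the first estimate. If $g(x^k)>0$, we also have

$$\hat g(x^k)-\hat g(x^{k+1})\ge\frac{g(x^k)-g(x^{k+1})}{\hat g(x^k)}\ge\frac\mu{72}\|\nabla g(x^k)\|=\frac\mu8\|x^{k+1}-x^k\|.$$

Summing these inequalities gives convergence and the second estimate. $\Box$

The lemma requires regularity of the transpose. For polyhedra this follows from Robinson's determinant criterion [17]. In general it can be deduced from Lemma 4.1 itself.

**Lemma 4.2** *If $\|M\|=1$ and $M$ is $\mu$-regular on $X$ with $\mu\le1$, then $M^T$ is $(\mu/8)$-regular on $X$.*

**Proof** Let $\Sigma(q)$ be the solution set of (1) with $M^T$ in place of $M$. Lemma 4.1 applies to this transposed problem. The map $x^0\mapsto x^\infty$ is a locally uniform limit of continuous maps, and it fixes every solution. So $\Sigma(q)$ is a continuous image of $\Re^n$, and hence is nonempty and connected. By (19),

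$$\operatorname{dist}(\bar x,\Sigma(q))\le\frac8\mu\|q-\bar q\|,\quad\forall\,\bar x\in\Sigma(\bar q). \tag{21}$$

Let $Z$ be the null set on which $\Pi_X$ is not differentiable. At $u\notin Z$, the derivative $A$ of $\Pi_X$ is symmetric, because $\Pi_X$ is the gradient of a convex function. The derivative $I+(M-I)A$ of $\Phi_M$ is nonsingular, because $\Phi_M$ has a Lipschitz inverse. Moreover,

$$\det(I+(M^T-I)A)=\det(I+A(M-I))=\det(I+(M-I)A).$$

Thus the derivative of $\Phi_{M^T}$ at $u$ is nonsingular, and $u$ is an isolated point of its fiber.

If $q$ lies outside the null set $\Phi_{M^T}(Z)$, then $\Sigma(q)$ is therefore discrete and connected, so it is a single point. Such $q$ are dense. By (21), every $\Sigma(\bar q)$ is a single point, and $\Sigma$ is Lipschitz continuous with constant $8/\mu$. $\Box$

**Theorem 4.3** *For every problem in $\mathcal P(\kappa)$, scaled so that $\|M\|=1$, and every starting point, the algorithm satisfies*

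$$\|x^k-x^*\|\le192\,\kappa\,\exp\Big(-\frac{k}{18432\,\kappa^2}\Big)\|x^0-x^*\|.$$

**Proof** By Lemma 4.2, we may apply Lemma 4.1 with $\mu=1/(8\kappa)$. By (19), $\hat g(x^0)\le3\|x^0-x^*\|$. $\Box$

Combining Theorems 3.6 and 4.3 gives the following.

**Corollary 4.4** *Let $\kappa\ge\kappa_0$ and $0<\epsilon\le1/16$. The least number of oracle calls with which a randomized projection method achieves (3) with probability at least $1/2$ on every problem in $\mathcal P(\kappa)$ is*

$$\Omega\Big(\frac{\kappa^2}{\log^3\kappa}\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\kappa^2\log\frac\kappa\epsilon\Big).$$

*The upper bound is attained by the gradient method for the D-gap function.*

## 5 Concluding Remarks

For affine VIPs that are uniquely and Lipschitz solvable, the optimal dimension-free number of projections is quadratic in the condition number, up to logarithmic factors. For strongly monotone problems it is at most linear. So the conclusion of [14, Lemma 2.2] suffices for efficient solution on every closed convex set, but it does not suffice for acceleration.

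For an affine mapping, the Josephy-Newton subproblem is the original problem. Hence no subproblem solver based on projections and their derivatives can improve on D-gap gradient steps by more than a polylogarithmic factor in $\kappa$ over the whole class $\mathcal P(\kappa)$. This is a worst-case statement, and it is consistent with the good practical behavior of Newton steps reported in [14].

Two questions remain open. The first is whether the logarithmic gap in Corollary 4.4 can be closed. The second concerns special feasible sets. Our hard sets are unbounded and nonpolyhedral, and Theorem 3.6 says nothing about a box that is given explicitly. There the natural cost is the number of products with a P-matrix and its transpose, and we do not know whether the quadratic dependence on $\kappa$ is necessary.
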